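# THE MULTIPLICATIVE COST OF LONG STEPS IN A CYCLIC SYSTEM OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $m$-step form of Verma's system of variational inequalities for an $\alpha$-inverse-strongly monotone mapping, allowing any number of steps to exceed $2\alpha$. Put $q_i=\lambda_i/\alpha-1$. Let $D$ be the sum of $1-q_i^2$ over the steps $\lambda_i\le2\alpha$, and let $\Pi$ be the product of $q_i^2$ over the remaining, long, steps. If $\Pi<1+D$, the system has only constant solutions, and the associated projection method converges weakly whenever a solution exists. Our main result is a converse up to a constant. If the schedule starts with three steps $\alpha$, and its long steps come last and are at least $(2+\delta)\alpha$, then both conclusions can fail once $\Pi\ge K(\delta)D$. Consequently, among $m$ steps $\alpha$, the number that may be replaced in arbitrary positions by a fixed $\lambda>2\alpha$ is $\log m/(2\log(\lambda/\alpha-1))+O(1)$. Unconstrained linear problems tolerate a positive proportion. We give applications to equilibrium and fixed point problems and to maximal monotone operators.

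*MSC(2020):* 47J20, 47J25, 47H05, 47H09.

*Keywords:* System of variational inequalities, relaxed extragradient method, long steps, periodic orbit.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
We write $VI(C,A)$ for the set of $z\in C$ with $\langle Az,x-z\rangle\ge0$ for all $x\in C$, and $F(S)$ for the fixed point set of a mapping $S$.

Verma [15] introduced the problem of finding $x^*,y^*\in C$ such that
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,\,x-x^*\rangle\ge0,\\ \langle\mu Ax^*+y^*-x^*,\,x-y^*\rangle\ge0,\end{cases}\qquad\forall x\in C.\tag{1.1}$$
Ceng, Wang and Yao [5] allowed two different mappings and solved the system by a relaxed extragradient method. Kumam [13] added an equilibrium problem, with resolvent $T_r$. For (1.1), that scheme reads
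$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_C(I-\lambda A)P_C(I-\mu A)T_{r_n}x_n,\tag{1.2}$$
where $S$ is nonexpansive and $\lambda,\mu\in(0,2\alpha)$.

The system (1.1) applies one mapping with several step sizes in turn. Given a *schedule* $(\lambda_1,\dots,\lambda_m)$ of positive numbers, we therefore consider the problem of finding $x_1,\dots,x_m\in C$, with $x_0=x_m$, such that
$$\langle\lambda_iAx_{i-1}+x_i-x_{i-1},\,x-x_i\rangle\ge0,\qquad\forall x\in C,\quad 1\le i\le m.\tag{1.3}$$
Its solutions are the $m$-periodic orbits of
$$x_k=P_C(x_{k-1}-\lambda_kAx_{k-1}),\qquad x_0\in C,\quad\lambda_{k+m}=\lambda_k.\tag{1.4}$$
The constant solutions correspond to the points of $VI(C,A)$. We call the other solutions *spurious*. A step is *short* if $\lambda_i\le2\alpha$, and *long* otherwise.

**Question.** How many short steps are needed to compensate for a given collection of long steps, so that (1.3) has no spurious solution and (1.4) converges?

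For convex minimization, long steps have been studied by Grimmer [12], Altschuler and Parrilo [1], and Wang et al. [16]. Their arguments use function values, which are not available here. For general fixed point problems, Combettes and Madariaga [8] admit *random* relaxation parameters $\lambda_n>2$, under a sign condition on a weighted conditional mean of $\lambda_n(2-\lambda_n)$. With $q_i=\lambda_i/\alpha-1$, this suggests the additive condition
$$\sum_{i=1}^m(1-q_i^2)>0.\tag{1.5}$$

Condition (1.5) does suffice for unconstrained linear problems (Remark 3.4). We show that for nonlinear problems the costs of consecutive long steps multiply. Put
$$D=\sum_{\lambda_i\le2\alpha}(1-q_i^2),\qquad \Pi=\prod_{\lambda_i>2\alpha}q_i^2.\tag{1.6}$$
Theorem 3.1 shows that $\Pi<1+D$ is sufficient, in every ordering of the steps. Theorem 3.2, our main result, constructs spurious solutions when $\Pi\ge K(\delta)D$, for schedules that begin with three steps $\alpha$ and whose long steps come last and are at least $(2+\delta)\alpha$. For example, $\ell$ consecutive steps $3\alpha$ require on the order of $4^\ell$ steps $\alpha$, whereas (1.5) asks for $3\ell+1$. We know of no earlier result that determines this order. We do not determine the best constant, nor the threshold for each particular interleaving of long and short steps.

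Several of our tools have precedents. Potentials combining a distance and a residual appear in Diakonikolas and Wang [10], and residuals containing a normal vector in Cai, Oikonomou and Zheng [4]. The link between averaged iterations, shifts and sums of Bernoulli variables is found in Cominetti, Soto and Vaisman [9]. Goujaud, Dieuleveut and Taylor [11] and Seiler and Carrasco [6] disprove convergence by interpolating a finite cycle.

## 2. Preliminaries

Replacing $A$ by $\alpha A$ and $\lambda_i$ by $\lambda_i/\alpha$ changes neither (1.4) nor (1.6). **In this section, and in the proofs of Theorems 3.1, 3.2 and 4.1, we take $\alpha=1$.** Then $\lambda_i=1+q_i$, and the assumption on $A$ says that $J=I-A$ is firmly nonexpansive.

We write $N_C(x)$ for the normal cone of $C$ at $x$. For Opial's lemma, Minty's results and the demiclosedness principle, see [3].

A family of pairs $(y,w)$ is *monotone* if the *product* $\langle y-y',w-w'\rangle$ of any two of its members is nonnegative. A mapping $J$ *realizes* the family if $J(y+w)=y$ for each member. In that case $A=I-J$ satisfies $A(y+w)=w$. Any family realized by a firmly nonexpansive mapping is monotone.

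**Lemma 2.1.** (See Bauschke [2]) *Every finite monotone family $\{(y_i,w_i)\}$ in a Euclidean space $X$ is realized by a firmly nonexpansive mapping $J:X\to\operatorname{conv}\{y_i\}$.*

**Lemma 2.2.** (Saejung and Yotkaew [14]) *Let $s_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$. Suppose that $\limsup_kt_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

The next lemma estimates one step of arbitrary length. For $\lambda=1+q>0$, define
$$\phi_\lambda(b)=\begin{cases}b+1-q^2,&\lambda\le2,\\ b/q^2,&\lambda>2.\end{cases}$$

**Lemma 2.3.** *Let $z\in VI(C,A)$, and define on $C$*
$$h(x)=\langle Az,x-z\rangle\ge0,\qquad V(x)=\|x-z\|^2+4h(x).$$
*For $x\in C$ and $\nu\in N_C(x)$, put*
$$x^+=P_C(x-\lambda Ax),\quad d=\frac{x-x^+}{\lambda},\quad \nu^+=d-Ax,\quad g=Ax+\nu,\quad g^+=Ax^++\nu^+.$$
*Then $\nu^+\in N_C(x^+)$ and*
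$$\|d\|\le\|g\|,\qquad\|g^+\|\le\max\{1,q\}\|d\|.\tag{2.1}$$
*If $b\ge1$ and $b^+=\phi_\lambda(b)\ge1$, then*
$$V(x^+)+(b^+-1)\|g^+\|^2\le V(x)+(b-1)\|g\|^2-2\lambda h(x).\tag{2.2}$$

**Proof.** The characterization of $P_C$ gives $\nu^+\in N_C(x^+)$. Hence
$$\langle\nu^+,d\rangle\le0\le\langle\nu,d\rangle.\tag{2.3}$$
Thus $\langle d-g,d\rangle\le0$, which gives $\|d\|\le\|g\|$. Inverse-strong monotonicity gives $\|Ax-Ax^+-\frac\lambda2d\|\le\frac\lambda2\|d\|$. Since $g^+=d-(Ax-Ax^+)$, we obtain $\|g^+\|\le(|1-\frac\lambda2|+\frac\lambda2)\|d\|$. This proves (2.1).

Let $a=Ax-Az$, so that $d=a+Az+\nu^+$. Since $\langle a,x-z\rangle\ge\|a\|^2$ and $\langle\nu^+,x^+-z\rangle\ge0$, we have
$$\langle d,x^+-z\rangle\ge\|a\|^2-\lambda\langle a,d\rangle+h(x^+).$$
Expanding $\|x-z\|^2=\|x^+-z+\lambda d\|^2$, we get
$$\|x^+-z\|^2+2\lambda h(x^+)\le\|x-z\|^2-2\lambda\|a\|^2+2\lambda^2\langle a,d\rangle-\lambda^2\|d\|^2.\tag{2.4}$$
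Next, $h(x^+)=h(x)-\lambda\langle Az,d\rangle$, and (2.3) yields
$$\langle d-a,d\rangle\le\langle Az,d\rangle\le\langle g-a,d\rangle.$$
Put $w=d$ if $\lambda\le2$, and $w=g$ if $\lambda>2$. In both cases,
$$(2-\lambda)h(x^+)\le(2-\lambda)\big(h(x)-\lambda\langle w-a,d\rangle\big).$$
Adding twice this inequality to (2.4), and using $\lambda(2-\lambda)=1-q^2$, we obtain
$$\begin{aligned}V(x^+)&\le V(x)-2\lambda h(x)-2\lambda\|a-d\|^2+(1-q^2)\big(\|d\|^2-2\langle w,d\rangle\big)\\&\le V(x)-2\lambda h(x)-(1-q^2)\|w\|^2.\end{aligned}$$
In both cases (2.1) also gives $(b^+-1)\|g^+\|^2\le(b-1)\|g\|^2+(1-q^2)\|w\|^2$. Adding proves (2.2). $\square$

The remaining lemmas construct the three parts of a spurious solution. The first part is an orbit of short steps that stays in a small ball and still has residual $1$ at its end.

Let $\mu_1,\dots,\mu_N\in(0,2]$. An *$R$-path* for these steps is a monotone family $(y_k,w_k)_{k=0}^N$ in a Euclidean space $E$ such that, with $v_k=y_k+w_k$:

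- (P1) $v_k=v_{k-1}-\mu_kw_{k-1}$ for $1\le k\le N$;
- (P2) $y_N=0$, and $e:=w_N$ is a unit vector;
- (P3) $\langle y_k,w_k\rangle\ge0$, $\langle v_k,e\rangle\ge0$ and $\|v_k\|\le R$ for all $k$.

These conditions imply $\|y_k\|,\|w_k\|\le R$ and $R\ge1$.

**Lemma 2.4.** *There is an $R$-path with $R=4\sqrt{D_0+2}$, where $D_0=\sum\mu_k(2-\mu_k)$. There is also one in $E=\mathbb R$ with $R=2N+1$.*

**Proof.** For the second assertion, take $w_k=1$ and $y_k=\sum_{i>k}\mu_i$.

For the first, let $U$ be the right shift on $\ell^2(\mathbb Z)$, and put $W=(I-U)/2$. Then $\langle Wx,(I-W)x\rangle=0$ for all $x$. Let $\kappa=\lceil D_0\rceil$, let $\mathbf 1_0$ be the unit mass at $0$, and set
$$\pi_0=(I-W)^\kappa\mathbf 1_0,\qquad\pi_k=(I-\mu_kW)\pi_{k-1},\qquad o=(I-W)\pi_N,\qquad\sigma=\|W\pi_N\|.$$
Each $I-\mu_kW$ is a convex combination of $I$ and $U$. So $\pi_k$ and $o$ are nonnegative sequences of norm at most $\|\pi_0\|$.

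Put $s=\sin^2(\theta/2)$ and
$$I_j=\frac1{2\pi}\int_{-\pi}^{\pi}(1-s)^j\,d\theta=4^{-j}\binom{2j}{j}.$$
From $I_{j+1}/I_j=1-1/(2j+2)$ we get $I_{2\kappa}\ge I_\kappa/2$. The Fourier multiplier of $I-\mu W$ has squared modulus $1-\mu(2-\mu)s\ge(1-s)^{\mu(2-\mu)}$. Parseval's identity therefore gives
$$\|\pi_0\|^2=I_\kappa,\qquad\sigma^2\ge I_{2\kappa}-I_{2\kappa+1}=\frac{I_{2\kappa}}{4\kappa+2}\ge\frac{I_\kappa}{8\kappa+4}.$$

Define $w_k=W\pi_k/\sigma$ and $y_k=((I-W)\pi_k-o)/\sigma$, and let $E$ be the span of these vectors. The product of any two of the pairs is zero, and (P1) and (P2) hold. Moreover,
$$\|v_k\|^2=\frac{\|\pi_k-o\|^2}{\sigma^2}\le\frac{2I_\kappa}{\sigma^2}\le16\kappa+8\le16(D_0+2).$$

It remains to check the signs in (P3). Taking the product with $(0,e)$ gives $\langle y_k,w_k\rangle=\langle y_k,e\rangle$. Fix $k$, and let $c(j)=\langle U^j\pi_k,\pi_N\rangle$. Since $\langle o,e\rangle=0$,
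$$2\sigma^2\langle v_k,e\rangle=c(0)-c(-1),\qquad4\sigma^2\langle y_k,e\rangle=c(1)-c(-1).$$
The sequence $a(j)=\langle U^j\pi_k,\pi_k\rangle$ is even. It is a convolution of nonnegative sequences each supported on two adjacent integers, so it is log-concave without internal zeros. Hence it is nonincreasing in $|j|$. Now $\pi_N=\sum_{i\ge0}\omega_iU^i\pi_k$ with $\omega_i\ge0$, so $c(j)=\sum_{i\ge0}\omega_ia(j-i)$. As $i+1\ge\max\{i,|1-i|\}$, we conclude that $c(-1)\le\min\{c(0),c(1)\}$. $\square$

The second part shows that the long steps can amplify the final residual by a fixed fraction of the largest possible factor.

**Lemma 2.5.** *Let an $R$-path in $E$ be given. Let $0<\delta\le1$, $L=6/\delta$, $\ell\ge1$, $q_1,\dots,q_\ell\ge1+\delta$ and $Q=q_1\cdots q_\ell$. There is a firmly nonexpansive mapping $J$ on $E\oplus\mathbb R^2$ which realizes the path, satisfies $\sup\|Jx\|\le L^2R$, and for which the points*
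$$p_0=e,\qquad p_j=-q_jp_{j-1}+(1+q_j)Jp_{j-1}\tag{2.5}$$
*satisfy $\|p_\ell\|\ge Q/(8L)$.*

**Proof.** Suppose that $\zeta_j=-q_j\zeta_{j-1}+(1+q_j)\theta_j$ with $\|\theta_j\|\le r$. Since $1+q_j\le\frac L2(q_j-1)$, we have
$$\|\zeta_j\|-\tfrac L2r\ge q_j\big(\|\zeta_{j-1}\|-\tfrac L2r\big).$$
Consequently,
$$\|\zeta_k\|\ge Lr\quad\Longrightarrow\quad\|\zeta_\ell\|\ge\tfrac12\|\zeta_k\|\,q_{k+1}\cdots q_\ell.\tag{2.6}$$

*Case 1: $\ell=1$ or $q_1\ge LR$.* Realize the path by Lemma 2.1, so that $\sup\|Jx\|\le R$. Then $Je=0$ and $p_1=-q_1e$. Hence $\|p_\ell\|\ge Q/2$, directly if $\ell=1$ and by (2.6) otherwise.

*Case 2: $\ell\ge2$ and $q_1<LR$.* Put $\beta=q_1/2$, $\gamma=q_1/4$ and $r=\gamma/L$. By (P3), every pair $(y,w)$ of the path satisfies
$$\langle y+\beta e,\,w+\beta e\rangle\ge\beta^2.\tag{2.7}$$
By Lemma 2.1, the path together with $(-\beta e,-\beta e)$ is realized by a firmly nonexpansive $J_0$ on $E$ with $\sup\|J_0x\|\le LR$. Let $\bar p_j$ be the points (2.5) for $J_0$, and put $\bar y_j=J_0\bar p_j$ and $\bar w_j=\bar p_j-\bar y_j$. In particular, $\bar y_1=\bar w_1=-\beta e$.

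Let $k$ be the least index in $\{2,\dots,\ell\}$ with $q_2\cdots q_k\ge L$, or $k=\ell$ if there is none. For $2\le j\le k$, put
$$\xi_j=(-1)^j(1+q_2)q_3\cdots q_j\,r.$$
Then $|\xi_j|\le2Lr$ for $j<k$. Adjoin to the path, in $E\oplus\mathbb R^2$, the pairs
$$\begin{aligned}Z_1&=\big((\bar y_1,\gamma,r),\ (\bar w_1,-\gamma,-r)\big),\\ Z_j&=\big((\bar y_j,(1+q_2)\gamma,0),\ (\bar w_j,0,\xi_j)\big),\qquad2\le j<k.\end{aligned}$$

The enlarged family is monotone. Indeed, the $E$-components give nonnegative products, and the two new coordinates contribute nothing unless $Z_1$ is involved. By (2.7), the product of $Z_1$ with a pair of the path is at least $\beta^2-\gamma^2-r^2\ge0$. Its product with $Z_j$ is at least
$$q_2\gamma^2-r(r+|\xi_j|)\ge\gamma^2-3Lr^2\ge0.$$

All first members have norm at most $L^2R$, since $(1+q_2)\gamma\le L^2R/2$ when $k>2$. Their last coordinates lie in $[0,r]$. Lemma 2.1 gives a realization $J$ all of whose values have these two properties.

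For this $J$, we have $p_1=(\bar p_1,0,0)$ and $p_j=(\bar p_j,(1+q_2)\gamma,\xi_j)$ for $2\le j\le k$. Also $|\xi_k|\ge rq_2\cdots q_k$. Either $k=\ell$, or (2.6) applies to the last coordinate. In both cases, $\|p_\ell\|\ge rQ/(2q_1)=Q/(8L)$. $\square$

The third part returns to the start of the path in three unit steps.

**Lemma 2.6.** *Let $X$ be a Euclidean space, $p\in X$, $M=\|p\|$, $0<\varepsilon\le1/4$ and $0<26\rho\le\varepsilon^2M$. Let $\mathcal M$ be a finite monotone family in $X$ whose members satisfy*
$$\|y\|\le\rho,\qquad\|w\|\le(1-2\varepsilon)M.\tag{2.8}$$
*Let $(y_0,w_0)\in\mathcal M$ with $\|y_0+w_0\|\le\rho$. Then $\mathcal M$ is realized by a firmly nonexpansive mapping $\widetilde J$ on $X\oplus\mathbb R$, with bounded range, such that $\widetilde J^{\,3}p=y_0$.*

**Proof.** Put $v_0=y_0+w_0$ and $\tau=\sqrt{2\rho M}$. Adjoin the pairs
$$\begin{aligned}Y_1&=\big((\varepsilon p,3\tau),\ ((1-\varepsilon)p,-3\tau)\big),\\ Y_2&=\big((v_0,\tau),\ (\varepsilon p-v_0,2\tau)\big),\\ Y_3&=\big((y_0,0),\ (w_0,\tau)\big).\end{aligned}$$
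Any realization maps $(p,0)\mapsto(\varepsilon p,3\tau)\mapsto(v_0,\tau)\mapsto(y_0,0)$. By Lemma 2.1, it suffices to check monotonicity. Note that $\rho\le\varepsilon M$.

The products of $Y_3$ with the members of $\mathcal M$ equal those of $(y_0,w_0)$, so they are nonnegative.

In the product of $Y_2$ with $Y_3$ or with a member of $\mathcal M$, the last coordinate contributes at least $\tau^2$. The $X$-components contribute at least
$$-2\rho\big(\varepsilon M+\rho+(1-2\varepsilon)M\big)\ge-\tau^2.$$

Finally, the $X$-components $(y,w)$ of every pair other than $Y_1$ satisfy (2.8). Hence
$$\langle\varepsilon p-y,\,(1-\varepsilon)p-w\rangle\ge\varepsilon^2M^2-2\rho M\ge24\rho M=12\tau^2.$$
In the product with $Y_1$, the last coordinate contributes $-9\tau^2$, $-10\tau^2$ or $-12\tau^2$. So these products are nonnegative too. $\square$

## 3. Main results

We first give the sufficient condition, and then show that it has the right order.

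**Theorem 3.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let the schedule satisfy $\Pi<1+D$. Then:*

(i) *if $VI(C,A)\ne\emptyset$, every sequence (1.4) converges weakly to a point of $VI(C,A)$;*

(ii) *the system (1.3) has no spurious solution.*

**Proof.** (i) Since $\Pi\ge1$, we have $D>0$. Put $\theta=\Pi/(1+D)<1$, and arrange the affine maps $\phi_{\lambda_1},\dots,\phi_{\lambda_m}$, $b\mapsto\theta b$ in a cycle. Their slopes lie in $(0,1]$ and have product $1/(1+D)$. So the composition around the cycle, from any starting position, has the form
$$b\mapsto\frac b{1+D}+c,\qquad c\ge\frac D{1+D}.$$
Its fixed point is at least $1$. Hence there are $b_0,\dots,b_m\ge1$ with $b_i=\phi_{\lambda_i}(b_{i-1})$ and $b_0=\theta b_m<b_m$.

Fix $z\in VI(C,A)$. Apply Lemma 2.3 along (1.4), starting with $\nu=0$ and using each $\nu^+$ in the following step. This gives vectors $g_k\in Ax_k+N_C(x_k)$. Put $\Phi_n=V(x_{nm})+(b_0-1)\|g_{nm}\|^2\ge0$. By (2.2),
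$$\Phi_{n+1}\le\Phi_n-(b_m-b_0)\|g_{(n+1)m}\|^2-2\lambda_1h(x_{nm}).$$
Therefore $g_{nm}\to0$, $h(x_{nm})\to0$, and $\|x_{nm}-z\|$ converges.

For every $y\in C$,
$$\langle Ay,y-x_{nm}\rangle\ge\langle Ax_{nm},y-x_{nm}\rangle\ge\langle g_{nm},y-x_{nm}\rangle\to0.$$
By Minty's lemma, every weak cluster point of $\{x_{nm}\}$ lies in $VI(C,A)$. By Opial's lemma, $\{x_{nm}\}$ converges weakly to such a point. Finally, (2.1) gives $x_{k+1}-x_k\to0$, so the whole sequence has the same weak limit.

(ii) Let $C'$ be the convex hull of a solution of (1.3). The solution is also a periodic orbit of (1.4) with $C'$ in place of $C$. Brouwer's theorem, applied to $P_{C'}(I-A)$, gives $VI(C',A)\ne\emptyset$. By (i), the periodic orbit converges weakly, so it is constant. $\square$

**Theorem 3.2.** *Let $0<\delta\le1$ and $K(\delta)=10^{14}\delta^{-10}$. Let $3\le n<m$, and suppose that*

(i) $\lambda_1=\lambda_2=\lambda_3=\alpha$;

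(ii) $\lambda_4,\dots,\lambda_n\in(0,2\alpha]$;

(iii) $\lambda_{n+1},\dots,\lambda_m\ge(2+\delta)\alpha$;

(iv) $\Pi\ge K(\delta)D$.

*Then there are a finite-dimensional space $H=C$ and an $\alpha$-inverse-strongly monotone mapping $A:H\to H$ such that $VI(C,A)\ne\emptyset$ and (1.3) has a spurious solution. In particular, (1.4) need not converge. If moreover $\Pi\ge K(\delta)n^2$, one can take $H=\mathbb R^4$.*

**Proof.** Apply Lemma 2.4 to $(\mu_1,\dots,\mu_N)=(\lambda_3,\dots,\lambda_n)$. Here $D_0=D-2$, so there is an $R$-path with $R=4\sqrt D$. For the last assertion, use instead the path in $E=\mathbb R$, with $R=2n$. In either case, $Q=\sqrt\Pi$ satisfies
$$Q\ge2\cdot10^6\,\delta^{-5}R.\tag{3.1}$$

Apply Lemma 2.5 to the $\ell=m-n$ long steps, numbered from $1$ to $\ell$. We obtain $J$ and $p_0,\dots,p_\ell$ in $X=E\oplus\mathbb R^2$. Put
$$M=\|p_\ell\|\ge\frac Q{8L},\qquad\rho=L^2R,\qquad\varepsilon=\frac\delta5.$$
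Since $26\cdot25\cdot8\cdot6^3<2\cdot10^6$, inequality (3.1) gives $26\rho\le\varepsilon^2M$.

Let $\mathcal M$ consist of the path and the pairs $(Jp_j,\,p_j-Jp_j)$, $0\le j<\ell$. It is monotone because $J$ realizes it. We check (2.8). All first members have norm at most $\rho$. On the path, $\|w_k\|\le R\le(1-2\varepsilon)M$. For the other pairs, (2.5) reads
$$p_{j+1}=Jp_j-q_{j+1}(p_j-Jp_j).$$
If $\|p_{j+1}\|\le M$, then, since $\varepsilon\le1/5$,
$$\|p_j-Jp_j\|\le\frac{M+\rho}{1+\delta}\le\frac{1+\varepsilon}{1+5\varepsilon}M\le(1-2\varepsilon)M,$$
and hence $\|p_j\|\le M$. Backward induction from $j=\ell-1$ proves (2.8).

Let $\widetilde J$ be given by Lemma 2.6, with $p=p_\ell$ and the initial pair $(y_0,w_0)$ of the path. Put $H=X\oplus\mathbb R$ and $A=I-\widetilde J$. Then $A$ is $1$-inverse-strongly monotone. Since $\widetilde J$ has bounded range, $A$ has a zero by Brouwer's theorem.

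Start (1.4) at $p_\ell$. The first three steps apply $\widetilde J$ and lead to $y_0$, which equals $v_1$ because $\mu_1=1$. By (P1) and (P2), the remaining short steps lead to $v_N=e=p_0$. By (2.5), the long steps lead back to $p_\ell$. We have thus obtained a solution of (1.3), and it is not constant because $\|p_\ell\|>1=\|e\|$. Finally, $\dim H=\dim E+3$, which proves the last assertion. $\square$

Call a schedule *safe* if conclusions (i) and (ii) of Theorem 3.1 hold for all $H$, $C$ and $\alpha$-inverse-strongly monotone $A$.

**Corollary 3.3.** *Fix $\lambda>2\alpha$, and put $q=\lambda/\alpha-1$ and $K=K(\min\{1,q-1\})$.*

(i) *The schedule of $n$ steps $\alpha$ followed by $\ell$ steps $\lambda$ is safe if $n\ge q^{2\ell}$. It is not safe if $3\le n\le q^{2\ell}/K$.*

(ii) *Let $\ell(m)$ be the largest $\ell\le m$ such that every schedule in $\{\alpha,\lambda\}^m$ with at most $\ell$ entries $\lambda$ is safe. Then*
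$$\ell(m)=\frac{\log m}{2\log q}+O(1)\qquad(m\to\infty),$$
*where the implied constant depends only on $q$.*

**Proof.** With $n$ entries $\alpha$ and $\ell$ entries $\lambda$, we have $D=n$ and $\Pi=q^{2\ell}$. This gives (i).

For (ii), let $m$ be large. If $q^{2\ell}\le m/2$, then $\ell\le m/2$, and Theorem 3.1 applies in every ordering. If $\ell=\lceil\log(Km)/(2\log q)\rceil$, then $3\le m-\ell\le q^{2\ell}/K$, and (i) provides a schedule that is not safe. $\square$

**Remark 3.4.** Unconstrained linear problems do not show this behavior. Let $C=H$, let $A$ be linear, and assume (1.5). The operator $T=I-2\alpha A$ has norm at most $1$. One period of (1.4) applies $\varphi(T)$, where $\varphi(\zeta)=\prod_i\big(1-\lambda_i(1-\zeta)/(2\alpha)\big)$. With $s=\sin^2(\theta/2)$,
$$|\varphi(e^{\mathrm i\theta})|^2=\prod_i\big(1-(1-q_i^2)s\big)\le\exp\Big(-s\sum_i(1-q_i^2)\Big).$$
Von Neumann's inequality gives $\|\varphi(T)^k\|\le1$ and $\|\varphi(T)^k(I-T)\|\to0$. Since $H=\ker A\oplus\overline{\operatorname{ran}A}$, the iterates converge strongly to a zero of $A$. In the setting of Corollary 3.3(ii), such problems therefore tolerate every $\ell<m/q^2$.

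## 4. Applications

We first extend (1.2) to schedules with long steps. Let $f:C\times C\to\mathbb R$ satisfy the usual conditions, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(f)=\{x\in C:f(x,y)\ge0,\ \forall y\in C\}$. For $r>0$, let $T_rx$ be the point $v\in C$ with $f(v,y)+\frac1r\langle y-v,v-x\rangle\ge0$ for all $y\in C$. By Combettes and Hirstoaga [7], $T_r$ is well defined and firmly nonexpansive, and $F(T_r)=EP(f)$. Write $G_i=P_C(I-\lambda_iA)$ and $G=G_m\cdots G_1$.

**Theorem 4.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $S:C\to C$ be nonexpansive, and let $f$ satisfy (A1)–(A4). Assume that $\mathcal F=F(S)\cap VI(C,A)\cap EP(f)\ne\emptyset$ and that*

(i) *$\lambda_1=\lambda_2=\alpha$, all short steps precede all long steps, and $\Pi\le D$;*

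(ii) *$\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(iii) *$0<\liminf\beta_n\le\limsup\beta_n<1$ and $\inf r_n>0$.*

*Then, for all $u,x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSGT_{r_n}x_n$$
*converges strongly to $P_{\mathcal F}u$.*

**Proof.** Let $z=P_{\mathcal F}u$ and $x\in C$. Inequality (2.4) with $\lambda=1$ gives
$$\|G_1x-z\|^2+2h(G_1x)\le\|x-z\|^2-\tfrac12\|x-G_1x\|^2.$$
Apply (2.2) to steps $2,\dots,m$, starting with $b=1$. The value of $b$ rises to $D$ and then falls to $D/\Pi\ge1$. Since $\lambda_2=1$, we obtain
$$\|Gx-z\|^2\le V(G_1x)-2h(G_1x)\le\|x-z\|^2-\tfrac12\|x-G_1x\|^2.\tag{4.1}$$
By (2.1), we also have
$$\|x-Gx\|\le\sqrt\Pi\,\Big(\sum_i\lambda_i\Big)\|x-G_1x\|.\tag{4.2}$$

Put $u_n=T_{r_n}x_n$, $v_n=Gu_n$ and $s_n=\|x_n-z\|^2$. By (4.1) and the firm nonexpansiveness of $T_{r_n}$,
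$$\|Sv_n-z\|^2\le s_n-\|x_n-u_n\|^2-\tfrac12\|u_n-G_1u_n\|^2.$$
It follows that $\{x_n\}$ is bounded, and that
$$s_{n+1}\le(1-\alpha_n)s_n+2\alpha_n\langle u-z,x_{n+1}-z\rangle,\tag{4.3}$$
$$s_{n+1}\le s_n+\alpha_n\|u-z\|^2-\gamma_n\Big(\|x_n-u_n\|^2+\tfrac12\|u_n-G_1u_n\|^2+\beta_n\|x_n-Sv_n\|^2\Big).\tag{4.4}$$

Take a subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Along it, (4.4) shows that $x_n-u_n$, $u_n-G_1u_n$ and $x_n-Sv_n$ tend to zero. Hence so do $x_{n+1}-x_n$ and, by (4.2), $u_n-v_n$.

Let $\bar x$ be a weak cluster point of $\{x_{n_k}\}$. By demiclosedness, $\bar x\in F(S)$ and $\bar x\in F(G_1)=VI(C,A)$. By (A2), $f(y,u_n)\le\langle y-u_n,u_n-x_n\rangle/r_n$, so (A4) gives $f(y,\bar x)\le0$ for all $y\in C$. For $y_t=ty+(1-t)\bar x$ with $0<t\le1$, we then have $0=f(y_t,y_t)\le tf(y_t,y)$. By (A3), $\bar x\in EP(f)$.

Thus $\bar x\in\mathcal F$, and so $\limsup_k\langle u-z,x_{n_k+1}-z\rangle\le0$. Lemma 2.2 and (4.3) give $s_n\to0$. $\square$

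**Remark 4.2.** The conclusion of Theorem 4.1 fails for every schedule covered by Theorem 3.2. Take the mapping constructed there, $S=I$, $f=0$ and $u=x_1=p_\ell$. The sequence is then constant, and its value does not belong to $VI(C,A)$.

Finally, let $B$ be a maximal monotone operator with resolvent $J_B=(I+B)^{-1}$. Consider the relaxed proximal point method
$$x_k=x_{k-1}+\lambda_k(J_Bx_{k-1}-x_{k-1})\tag{4.5}$$
with periodic positive parameters, and compute $D$ and $\Pi$ with $\alpha=1$.

**Corollary 4.3.** (i) *If $B^{-1}(0)\ne\emptyset$ and $\Pi<1+D$, then (4.5) converges weakly to a zero of $B$.*

(ii) *For all $\delta,\eta\in(0,1]$, there is a periodic sequence with values in $\{1,2+\delta\}$ for which the mean of $\lambda_k(2-\lambda_k)$ over a period exceeds $1-\eta$, and yet (4.5) has a nonconstant periodic orbit for some maximal monotone operator on $\mathbb R^4$ that has a zero.*

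**Proof.** By Minty's theorem, the mappings $I-J_B$ are exactly the $1$-inverse-strongly monotone mappings defined on all of $H$. So (i) follows from Theorem 3.1.

For (ii), take $n=\ell^2$ steps $1$ followed by $\ell$ steps $2+\delta$. As $\ell\to\infty$, the mean tends to $1$, and eventually $\Pi=(1+\delta)^{2\ell}\ge K(\delta)n^2$. Now apply the last assertion of Theorem 3.2. $\square$

## References

[1] J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[2] H. H. Bauschke, Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings, *Proc. Amer. Math. Soc.* **135** (2007) 135–139.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] Y. Cai, A. Oikonomou and W. Zheng, Finite-time last-iterate convergence for learning in multi-player games, *Adv. Neural Inf. Process. Syst.* **35** (2022).

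[5] L.-C. Ceng, C.-Y. Wang and J.-C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.* **67** (2008) 375–390.

[6] P. Seiler and J. Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, arXiv:2009.02468.

[7] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* **6** (2005) 117–136.

[8] P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.

[9] R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.* **199** (2014) 757–772.

[10] J. Diakonikolas and P. Wang, Potential function-based framework for minimizing gradients in convex and min-max optimization, *SIAM J. Optim.* **32** (2022) 1668–1697.

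[11] B. Goujaud, A. Dieuleveut and A. Taylor, Counter-examples in first-order optimization: a constructive approach, *IEEE Control Syst. Lett.* **7** (2023) 2485–2490.

[12] B. Grimmer, Provably faster gradient descent via long steps, *SIAM J. Optim.* **34** (2024) 2588–2608.

[13] P. Kumam, A relaxed extragradient approximation method of two inverse-strongly monotone mappings for a general system of variational inequalities, fixed point and equilibrium problems, *Bull. Iranian Math. Soc.* **36** (2010) 227–250.

[14] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* **75** (2012) 742–750.

[15] R. U. Verma, On a new system of nonlinear variational inequalities and associated iterative algorithms, *Math. Sci. Res. Hot-Line* **3** (8) (1999) 65–68.

[16] B. Wang, S. Ma, J. Yang and D. Zhou, Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum, arXiv:2410.08890.
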